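\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\renewcommand{\geq}{\geqslant}\renewcommand{\leq}{\leqslant}
\newcommand{\sm}{\setminus}\newcommand{\ot}{\otimes}
\newcommand{\C}{\mathbb C}\newcommand{\Z}{\mathbb Z}\newcommand{\Ex}{\mathbb E}
\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}\newcommand{\cK}{\mathcal K}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cT}{\mathcal T}
\newcommand{\od}{\mathrm{o}}\newcommand{\ev}{\mathrm{e}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\id}{id}

\title{\sc Wheel quantoids and finite quantum groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

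\begin{document}
\maketitle

\begin{abstract}
The connectivity function of the wheel with $n$ spokes is a quantoid on $2n$
elements. The pure states whose entropy function is a positive multiple of it are
studied. For $n\geq4$ the multiple is $\ln d$ with $d$ an integer, and the state is a
cyclic matrix product that can be continued periodically to a half-line.
For $n\geq5$ the state determines a finite quantum group of dimension $d$.
All nontrivial finite quantum groups occur. The quantum group is a complete invariant
of the continued state under automorphisms that act separately on the spokes
and on the rim.
\end{abstract}

%1111111111111111111111111111111111111111111111111111111111111111111111111111111
\section{Introduction}\label{S:intro}

A \emph{quantoid} $(N,e)$, in the sense of Mat\'u\v s \cite{M.pq}, is given by an
integer submodular function $e$ on the subsets of a finite set $N$ such that
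$e(\emptyset)=0$, $e(I)=e(N\sm I)$ for $I\subseteq N$, and $e(i)\leq1$ for $i\in N$.
By a \emph{state} is meant a unit vector $\psi$ of a finite dimensional Hilbert space
$\bigotimes_{i\in N}\cH_i$. Its reduction to the \emph{sites} $i\in I$ is denoted by
$\rho_I$, and the von Neumann entropy of $\rho_I$ by $S(I)$. Let us say that $\psi$
\emph{represents} the quantoid if $S=t\,e$ for some $t>0$.

Quantoids were proposed as the quantum counterpart of matroids. A matroid can force
an algebraic structure on the probability distributions that represent it. In the
basic instance, the representations of the wheel with three spokes come from finite
groups \cite{M.part}. The question posed here is which algebraic structure, if any,
a quantoid forces on a quantum state. It is answered for the wheels with at least
five spokes: the structure is a finite quantum group, that is, a finite dimensional
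Hopf $C^*$-algebra.

For $n\geq3$ let $N=\Z_{2n}$, and let $O$ and $E$ be the sets of odd and even elements.
For $I\subseteq N$ let $\nu(I)$ be the largest number of disjoint pairs $\{i,i+1\}$
that have exactly one element in $I$. The \emph{wheel quantoid} $(N,w_n)$ is given by
\[
   w_n(O)=w_n(E)=n-1\qquad\text{and}\qquad w_n(I)=\nu(I)\,,\quad I\neq O,E\,.
\]
Equivalently, $w_n(I)=r(I)+r(N\sm I)-r(N)$ where $r$ is the rank function of the wheel
with spokes $E$ and rim $O$. The tight selfdual polymatroid that corresponds to $w_n$
by \cite[Theorem~1]{M.pq} is the sum of $r$ and its dual. The cluster state on a ring of
$2n$ qubits represents $w_n$.

Section~\ref{S:chains} describes, for $n\geq4$, the states that have the required
entropies on all sets other than $O$ and $E$. They are obtained by closing periodic
sequences of tensors, called chains, see Theorem~\ref{T:chain}. The remaining entropy
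is treated in Section~\ref{S:cut}. In Section~\ref{S:half}, a chain is continued to a
half-line, where it gives rise to an irreducible subfactor.

The main results are in Section~\ref{S:qg}. By Theorem~\ref{T:main}, a periodic chain
closes to a representation of $w_n$ for some $n\geq5$ if and only if its subfactor
consists of the invariants of a finite quantum group. Theorem~\ref{T:all} shows that
each nontrivial finite quantum group appears, for each $n$. Corollary~\ref{C:class}
classifies the representations of $w_n$, $n\geq5$, up to an equivalence that is defined
on the half-line and is weaker than the equivalence by unitaries on single sites.
Earlier work and the cases left open are discussed in Section~\ref{S:disc}.

%2222222222222222222222222222222222222222222222222222222222222222222222222222222
\section{Chains}\label{S:chains}

Let $d\geq2$ and let $A_i^1,\dots,A_i^d$ be complex $d\times d$ matrices, $i\in\Z$.
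An interval $[i,j]$ of length $s=j-i+1\geq0$ defines the vector
\[
   \Omega[i,j]\triangleq d^{-1/2}\sum
   \big(A_i^{p_i}\cdots A_j^{p_j}\big)_{p_{i-1}p_{j+1}}\,
   |p_{i-1},p_i,\dots,p_j,p_{j+1}\rangle
\]
of $(\C^d)^{\ot(s+2)}$. The tensor factors are called \emph{legs} and are numbered
$i-1,\dots,j+1$. The first and last legs are \emph{outer}, the others \emph{inner}.
For $s=0$ the vector is maximally entangled. A set of legs is \emph{uniform} if the
reduction of the vector to it is the identity divided by the dimension.

The matrices form a \emph{chain} of order $d$ if for all $i\in\Z$
\begin{itemize}
\item[(C1)] each of the three legs of $\Omega[i,i]$ is uniform,
\item[(C2)] the sets $\{i,i+1\}$ and $\{i-1,i+1\}$ are uniform in $\Omega[i,i+1]$.
\end{itemize}
In (C2), either set can be replaced by its complement. Condition (C1) says that
$\tr A_i^pA_i^{q*}=\delta_{pq}$ and that the mapping
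$\cC_i\colon X\mapsto\sum_pA_i^pXA_i^{p*}$ preserves the identity and the trace.
Normalized traces are denoted by $\tau$ throughout.

Let $T[i,j]$ be the matrix with the entries
$d^{\lfloor s/2\rfloor/2}(A_i^{p_i}\cdots A_j^{p_j})_{p_{i-1}p_{j+1}}$, understood as an
operator from the odd legs to the even ones. It is a rescaled form of $\Omega[i,j]$.
Applying $y$ to the even legs and the transpose $x^{\mathsf T}$ to the odd legs of the
vector changes this matrix to $y\,T[i,j]\,x$. If $[i,j]$ or $[j+1,k]$ has even length
then $T[i,k]$ is the \emph{composition} of $T[i,j]$ and $T[j+1,k]$ along the last leg of
the former and the first leg of the latter. One of these two legs is an input
and the other one an output.

\begin{lemma}\label{L:open}
For any chain,\\
\indent (i) $\Omega[i,j+1]$ arises from $\Omega[i,j]$ by an isometry from the last leg
to two legs, and $\Omega[i-1,j]$ arises likewise from the first leg,\\
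\indent (ii) if $j>i$ then the set of outer legs of $\Omega[i,j]$ is uniform,\\
\indent (iii) if $[i,j]$ has even length then $T[i,j]$ is unitary, thus the legs of
either parity form a uniform set,\\
\indent (iv) if $[i,j]$ has length $2k-1$ then the $k$ legs $i,i+2,\dots,j$ form a
uniform set, and so do any $k$ of the remaining $k+1$ legs.
\end{lemma}

\begin{proof}
The first assertion follows from (C1). The set of outer legs is uniform if and only if
$\cC_i\cdots\cC_j$ is the mapping $X\mapsto\tau(X)1$. This holds for $j=i+1$ by (C2), and
persists under composition with further mappings $\cC_m$ on either side, by (C1). Hence,
\emph{(ii)} holds. The matrices $T[i,i+1]$ are unitary by (C2), and their compositions
give~\emph{(iii)}.

By \emph{(ii)}, for $j>i$ the mapping
\[
   |l,r\rangle\mapsto d^{1/2}\sum\big(A_i^{p_i}\cdots A_j^{p_j}\big)_{lr}\,
   |p_i,\dots,p_j\rangle
\]
is an isometry. Therefore, two or more consecutive inner legs of a longer product can be
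\emph{collapsed}: up to an isometry on these legs, their matrices are deleted and the
indices $l,r$ become new outer legs.

In \emph{(iv)}, the sets that avoid an outer leg are uniform by \emph{(i)} and
\emph{(iii)}. It remains to consider the legs $i-1,i+1,\dots,j+1$ without an inner
leg $m$. Collapsing $m-1,m,m+1$ results in $\Omega[i,m-2]\ot\Omega[m+2,j]$, and
\emph{(iii)} applies to both factors.
\end{proof}

If a chain has the period $2n$, $n\geq3$, not necessarily the least one, then its
\emph{closure} on $N=\Z_{2n}$ is
\[
   \psi=\sum\tr\big(A_1^{p_1}\cdots A_{2n}^{p_{2n}}\big)\,|p_1,\dots,p_{2n}\rangle\,.
\]
When an interval $[i,j]$ leaves out at least two sites, collapsing its complement turns
$\psi$ into $\Omega[i,j]$. In particular, $\psi$ is a unit vector.

\begin{theorem}\label{T:chain}
The closure of a chain of order $d$ satisfies $S(I)=\nu(I)\ln d$ for $I\neq O,E$.
Conversely, if $n\geq4$, $t>0$ and a state satisfies $S(I)=t\,\nu(I)$ for $I\neq O,E$
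then $t=\ln d$ for an integer $d$ and, up to isometries on the sites, the state is the
closure of a $2n$-periodic chain of order $d$.
\end{theorem}

\begin{proof}
Let $I\neq\emptyset,N,O,E$. Among the maximal intervals of $I$ and of $N\sm I$, some have
length at least two. When all those are collapsed, the closure becomes a tensor product
of vectors $\Omega[i,j]$ whose legs belong alternately to $I$ and $N\sm I$. A factor with
$m$ legs contributes $\lfloor m/2\rfloor\ln d$ to $S(I)$, by
Lemma~\ref{L:open}\emph{(iii),(iv)}. The pairs $\{i,i+1\}$ with exactly one element in
$I$ form disjoint paths, a path on $m$ vertices for each such factor. Hence,
$S(I)=\nu(I)\ln d$.

For the converse, each $\cH_i$ is restricted to the support of $\rho_i$. Let $I$ contain
exactly one element of each pair $\{2j-1,2j\}$, and let $3,6\in I$. Then
$S(I)=S(N\sm I)=nt$, so that $\rho_I$ and $\rho_{N\sm I}$ are products of the reductions
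$\rho_i$. By the Schmidt decomposition,
\[
   \sum_{i\in I}(\ln\rho_i)\,\psi=\sum_{i\in N\sm I}(\ln\rho_i)\,\psi\,.
\]
The same holds after $1$ and $2$ exchange their sides. Subtracting,
$(\ln\rho_1-\ln\rho_2)\psi=0$. Since $\rho_{\{1,2\}}=\rho_1\ot\rho_2$ is invertible,
$\ln\rho_1\ot1=1\ot\ln\rho_2$ and both sides are scalar. By cyclic symmetry, all
$\rho_i$ are scalar. Thus, the spaces $\cH_i$ have a common dimension $d$ and $t=\ln d$.

Let $X=\{i-2,i-1\}$, $Y=\{i,i+1\}$, $Z=\{i+2,i+3\}$, and let $Y'$ be the rest of $N$,
which has at least two elements. The entropy is $2t$ on these four sets, on $X\cup Y$ and
on $Y\cup Z$, and is $4t$ on $Y\cup Y'$. Hence, the conditional mutual information of $X$
and $Z$ given $Y$ vanishes. By \cite{HJPW}, this implies a decomposition
\[
   \cH_i\ot\cH_{i+1}=\bigoplus_a L^a\ot R^a\,,\qquad
   \rho_{X\cup Y\cup Z}=\bigoplus_a q_a\,\rho_{XL^a}\ot\rho_{R^aZ}\,,
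\]
where the probabilities $q_a$ are positive because $\rho_Y$ is invertible. The
projection $\Pi$ onto a summand commutes with $\rho_{X\cup Y\cup Z}$, whence
$\Pi\psi=\Pi'\psi$ for a projection $\Pi'$ on $Y'$. As $\rho_{Y\cup Y'}$ is a product,
$q_a=q_a^2$. Thus, there is a single summand, denoted by $L_i\ot R_i$.

The mutual information of $X$ and $L_i$ equals that of $X$ and $Y$, which is $2\ln d$.
Hence, $\dim L_i\geq d$. Likewise $\dim R_i\geq d$, and both dimensions equal $d$. The
decompositions at $Y$ and $Z$ together give
$\rho_{Y\cup Z}=\rho_{L_i}\ot\rho_{R_iL_{i+2}}\ot\rho_{R_{i+2}}$. The mutual information
of $Y$ and $Z$ being $2\ln d$, the middle factor is pure and maximally entangled. This
holds for every $i$. Using only the odd ones, $\psi$ is a product of $n$ maximally
entangled vectors. In suitable bases,
\[
   \psi=\sum\tr\big(G_1^{p_1p_2}G_3^{p_3p_4}\cdots G_{2n-1}^{p_{2n-1}p_{2n}}\big)
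   \,|p_1,\dots,p_{2n}\rangle
\]
where $d^{1/2}(G_i^{pq})_{lr}$ are the entries of the unitary that identifies
$L_i\ot R_i$ with $\cH_i\ot\cH_{i+1}$.

Any unitary on $R_{-1}$ or on $L_4$ acts on $\psi$ as some unitary on the sites $1,2,3$
does. Hence, the reduction to $N\sm\{1,2,3\}$ is the product of the normalized identity on
$R_{-1}\ot L_4$ and a state on the rest. The latter is pure because
$S(\{1,2,3\})=2\ln d$. Thus, $\psi$ has $d^2$ equal Schmidt coefficients with respect to
$\{1,2,3\}$. After removing the maximally entangled vector of $R_{-1}\ot L_1$, it
follows that $d^{-1/2}\sum(G_3^{pq})_{lr}|l,p,q,r\rangle$ has $d$ equal Schmidt
coefficients with respect to its first two legs. The Schmidt decomposition provides a
factorization $G_3^{pq}=A_3^pA_4^q$. Both factors satisfy (C1), since the coefficients are
equal and each of the four legs is uniform. The other $G_i$ factorize in the same way.

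It remains to verify (C2). The proof of Lemma~\ref{L:open}\emph{(ii)} shows that any
interval containing a pair $\{2j-1,2j\}$ can be collapsed. As $n\geq4$, the complement of
$\{i,i+1\}$ splits into two such intervals. Let $X$ be the one that ends at $i-1$.
Collapsing both turns $\psi$ into the product of $\Omega[i,i+1]$ and a maximally
entangled vector. Then, $\nu(\{i,i+1\})=2$ and $\nu(X\cup\{i+1\})=3$ give the two parts
of (C2).
\end{proof}

\begin{remark}\label{R:unique}
In the closure of any chain, collapsing the pairs $\{2j-1,2j\}$ factorizes their spaces
as $L\ot R$. The operators on $R$ are exactly the partial traces
$\tr_Z[\rho_{Y\cup Z}(1\ot z)]$, where $Y$ is the pair and $Z$ the next one. Hence, the
state determines the factorizations. In turn, it determines the matrices
$T[2j-1,2j]$ up to phases and changes of orthonormal bases in the legs, the changes in
outer legs cancelling in compositions.
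\end{remark}

\begin{remark}\label{R:latin}
No associativity is involved so far. For any Latin square of order $d$, a chain is
obtained by taking its $d$ permutation matrices divided by $d^{1/2}$ at the odd sites,
and the diagonal matrix units at the even ones.
\end{remark}

%3333333333333333333333333333333333333333333333333333333333333333333333333333333
\section{Spokes against the rim}\label{S:cut}

By Lemma~\ref{L:open}\emph{(iv)}, $T[i,j]$ is an isometry when $i,j$ are odd, and
$T[i,j]^*$ is an isometry when $i,j$ are even. For an operator $y$ on inner even legs in
the first case, and $x$ on inner odd legs in the second one, let
\[
   \phi(y)\triangleq T[i,j]^*\,y\,T[i,j]\qquad\text{and}\qquad
   \phi'(x)\triangleq T[i,j]\,x\,T[i,j]^*\,.
\]
Operators are identified with their tensor products with identities. When the interval is
extended by two sites, the isometry is composed with a unitary that commutes with $y$,
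resp.\ $x$. Hence, $\phi(y)$ and $\phi'(x)$ do not depend on the interval. An operator on
$k$ consecutive even sites is mapped by $\phi$ to an operator on the $k+1$ neighbouring
odd sites, and analogously for $\phi'$.

Let $\psi$ be the closure of a $2n$-periodic chain. Let $U$ denote $d^{(n-1)/2}\psi$,
understood as a matrix from the sites $O$ to the sites $E$. Thus,
$\rho_E=d^{1-n}UU^*$ and $\tr U^*U=d^{n-1}$.

\begin{lemma}\label{L:cut}
The matrix $U$ is a contraction. The closure represents $w_n$ if and only if $U$ is a
partial isometry. In this case,
\[
   U^*yU=\phi(y)\,U^*U=U^*U\phi(y)\qquad\text{and}\qquad
   UxU^*=\phi'(x)\,UU^*=UU^*\phi'(x)
\]
for $y$ on at most $n-1$ consecutive even sites and $x$ on at most $n-1$ consecutive odd
sites.
\end{lemma}

\begin{proof}
Let $N$ be split into an interval $[i,j]$ with odd ends and the nonempty interval
$[j+1,i-1+2n]$ with even ends. Then $U=V_2^*V_1$ where
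\[
   V_1=T[i,j]\ot1\qquad\text{and}\qquad V_2=1\ot T[j+1,i-1+2n]^*\,.
\]
These are isometries into one space, that of the even sites of the first interval, the
two outer legs and the odd sites of the second interval. Hence, $U$ is a contraction and
no eigenvalue of $\rho_E$ exceeds $d^{1-n}$. It follows that $S(E)\geq(n-1)\ln d$, with
equality if and only if $UU^*$ is a projection. This and Theorem~\ref{T:chain} prove the
second assertion.

Let $U$ be a partial isometry and $P_a=V_aV_a^*$, $a=1,2$. Then
$P_1P_2P_1=V_1U^*UV_1^*$ is a projection. This means that $(1-P_1)P_2P_1=0$, whence
$P_2V_1=P_1P_2V_1=V_1U^*U$. If $y$ acts on the even sites of $[i,j]$ then it commutes
with $V_2$, and
\[
   U^*yU=V_1^*\,y\,P_2V_1=V_1^*\,y\,V_1\,U^*U=\phi(y)\,U^*U\,.
\]
The other order is obtained by taking adjoints. The equalities for $x$ follow when the
roles of $V_1$ and $V_2$ are exchanged.
\end{proof}

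The next assertion transfers this information from the cycle to the line.

\begin{lemma}\label{L:local}
Let the closure represent $w_n$ and let $y$ act on $k\leq n-3$ consecutive even sites.
If $x=\phi(y)$ and $z=\phi'(x)$ then $Ux=zU$. Moreover, $T[i,j]\,x=z\,T[i,j]$ for every
interval $[i,j]\subseteq\Z$ that contains the $k+2$ sites of $z$.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:cut}, $x$ commutes with $U^*U$, and thus
\[
   Ux=UU^*Ux=UxU^*U=zUU^*U=zU\,.
\]
In other words, $x^{\mathsf T}-z$ annihilates $\psi$. This operator acts within an
interval $[i,j]$ of $2k+3$ sites. At least three sites are left out. Collapsing them
shows that the operator annihilates $\Omega[i,j]$. By Lemma~\ref{L:open}\emph{(i)}, the
same is true for all larger intervals of $\Z$.
\end{proof}

%4444444444444444444444444444444444444444444444444444444444444444444444444444444
\section{Continuation to a half-line}\label{S:half}

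Let $M_i$ be the algebra of operators on the leg $i$. Let $\cM$ and $\cM^{\od}$ be the
hyperfinite II$_1$ factors obtained by completing $M_0\ot M_2\ot\cdots$ and
$M_1\ot M_3\ot\cdots$ with respect to $\tau$. Their elements that act on finitely many
legs are \emph{local}. Given a chain, let
\[
   \lambda(x)\triangleq T[1,2k]\,x\,T[1,2k]^*\,,\qquad x\in M_1M_3\cdots M_{2k-1}\,.
\]
This does not depend on $k$ because $T[1,2k+2]$ equals
$(T[1,2k]\ot1)(1\ot T[2k+1,2k+2])$. The homomorphism $\lambda$ preserves the trace, and
extends to an embedding of $\cM^{\od}$ into $\cM$. Its range $\cN$ is called the
\emph{subfactor} of the chain.

For local $y\in\cM$ and $x\in\cM^{\od}$, the expectation of $y\ot x^{\mathsf T}$ in
$\Omega[1,j]$ equals $\tau(y\lambda(x))$ for all large $j$. Thus, $\lambda$ encodes the
limit of the states $\Omega[1,j]$ on the half-line. Two chains, with embeddings $\lambda$
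and $\tilde\lambda$, are \emph{equivalent} if $\theta\lambda=\tilde\lambda\theta'$ for
some automorphisms $\theta$ of $\cM$ and $\theta'$ of $\cM^{\od}$. This says that the limit
states differ by an operation on the spokes and an operation on the rim. It takes place
if and only if an automorphism of $\cM$ maps one subfactor onto the other.

By Theorem~\ref{T:chain} and Remark~\ref{R:unique}, a representation of $w_n$, $n\geq4$,
determines $\lambda$ up to conjugations by unitaries on single legs. Hence, two
representations can be called equivalent when their chains are. Those that differ by
isometries on the sites are equivalent.

Standard facts on subfactors are taken from \cite{JS}. Let $\Ex$ be the trace preserving
conditional expectation of $\cM$ onto $\cN$, and $e_\cN$ the corresponding projection on
$L^2(\cM)$. Let $\cN\subseteq\cM\subseteq\cL\subseteq\cK$ be the Jones tower. The factor
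$\cL$ is generated by $\cM$ and $e_\cN$, and carries the trace $\Tr(ae_\cN b)=\tau(ab)$,
$a,b\in\cM$. The index $[\cM:\cN]$ equals $\Tr1$. Finally, let $\cB$ be the algebra of
linear mappings $\Theta\colon\cM\to\cM$ such that $\Theta(ayb)=a\Theta(y)b$ for
$a,b\in\cN$.

\begin{lemma}\label{L:sub}
For any chain of order $d$,\\
\indent (i) $\Ex(y)=\lambda(V^*yV)$ for $y\in M_0M_2\cdots M_{2k-2}$ and $V=T[1,2k-1]$,\\
\indent (ii) $y=\sum_{a,b}u_{ab}\,\Ex(u_{ba}y)$ for $y\in\cM$, where $u_{ab}$ are the
matrix units of $M_i$ and $i\geq0$ is any even number; also $[\cM:\cN]=d$,\\
\indent (iii) $\cN'\cap\cM=\C$,\\
\indent (iv) $\dim\cB\leq d$; if $\Theta_j\in\cB$ are linearly independent,
$c_j\in\cM$ and $\sum_jc_j\Theta_j(y)=0$ for all $y\in\cM$ then all $c_j$ vanish.
\end{lemma}

\begin{proof}
As before, $V^*yV$ does not change when $k$ grows. Given a local $x\in\cM^{\od}$ and
large $k$, both $\tau(y\lambda(x))$ and $\tau(V^*yVx)$ equal the expectation of
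$y\ot x^{\mathsf T}$ in $\Omega[1,2k-1]$. This proves \emph{(i)}.

Let $y$ and $V$ be as in \emph{(i)}, $i\leq2k-2$ and $P=VV^*$. By
Lemma~\ref{L:open}\emph{(iv)}, the partial trace of $P$ over any of the legs
$0,2,\dots,2k$ is the identity. For the leg $i$ this reads
$\sum_{a,b}u_{ab}Pu_{ba}=1$. Using it, and then the leg $2k$,
\[
   \sum_{a,b}\|\Ex(u_{ba}y)\|_2^2
   =d^{-k}\sum_{a,b}\tr\big(V^*y^*u_{ab}Pu_{ba}yV\big)
   =d^{-k}\tr(y^*yP)=\|y\|_2^2\,.
\]
Hence, $\sum_{a,b}u_{ab}e_\cN u_{ba}=1$ on $L^2(\cM)$. This gives the expansion in
\emph{(ii)}, and the index is $\sum_{a,b}\tau(u_{ab}u_{ba})=d$.

With the same $y$, let $vyv^*$ be averaged over the unitaries $v$ of
$\lambda(M_1\cdots M_{2k-1})$. The result is $T[1,2k]\,c\,T[1,2k]^*$ for some
$c\in M_{2k+1}$. For $x\in M_{2k+1}$, the number $\tau(cx)$ is the expectation of
$y\ot x^{\mathsf T}$ in $\Omega[1,2k]$. Collapsing the legs $2k-1,2k$ shows that it equals
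$\tau(y)\tau(x)$. Thus, the average is $\tau(y)1$. If $z\in\cN'\cap\cM$ then
$\tau(zy)=\tau(z)\tau(y)$ follows for all local $y$, and \emph{(iii)} holds.

By \emph{(ii)}, each $\Theta\in\cB$ acts as the element
$\sum_{a,b}\Theta(u_{ab})e_\cN u_{ba}$ of $\cN'\cap\cL$. By \emph{(iii)}, the conditional
expectation of $\cL$ onto $\cM$ is scalar on $\cN'\cap\cL$. In \emph{(iv)} it can be
assumed that $\Theta_j$ are orthonormal for the normalized trace of $\cL$. Then this
expectation sends $c\,\Theta_j\Theta_k^*$ to $\delta_{jk}c$, $c\in\cM$. Hence, the
subspaces $\cM\Theta_j$ generate orthogonal copies of the left module $L^2(\cM)$ in
$L^2(\cL)$. The latter has dimension $d$ over $\cM$, and \emph{(iv)} follows.
\end{proof}

%5555555555555555555555555555555555555555555555555555555555555555555555555555555
\section{Quantum groups}\label{S:qg}

Let $H$ be a finite quantum group with the coproduct $\Delta h=h_{(1)}\ot h_{(2)}$,
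summation understood, counit $\varepsilon$ and antipode $\kappa$. An \emph{action} of $H$
on $\cM$ is a unital homomorphism $h\mapsto\Theta_h$ into the linear mappings of $\cM$
such that
\[
   \Theta_h(xy)=\Theta_{h_{(1)}}(x)\,\Theta_{h_{(2)}}(y)\,,\qquad
   \Theta_h(1)=\varepsilon(h)1\,,\qquad
   \Theta_h(y)^*=\Theta_{\kappa(h)^*}(y^*)\,.
\]
An element $y$ is \emph{invariant} if $\Theta_h(y)=\varepsilon(h)y$ for all $h\in H$. Let
us say that $H$ \emph{coordinatizes} a chain of order $d$ if $\dim H=d$ and $\cN$ is the
set of invariants of an injective action of $H$ on $\cM$. Three known results are needed.
\begin{itemize}
\item[(F1)] If $\cN\subseteq\cM$ are II$_1$ factors with finite index,
$\cN'\cap\cM=\C$ and $\cN'\cap\cK$ is a factor, then $\cN$ is the set of invariants of an
injective action of a finite quantum group of dimension $[\cM:\cN]$. This is Ocneanu's
theorem on depth two, proved in \cite{Sz,Longo,David}.
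\item[(F2)] A semisimple Hopf algebra over $\C$ has finitely many automorphisms
\cite{Radford}.
\item[(F3)] Two injective actions of a finite quantum group on the hyperfinite II$_1$
factor, each with the trivial relative commutant of its invariants, are conjugate by an
automorphism of the factor \cite{MT}.
\end{itemize}

\begin{lemma}\label{L:unique}
If $H$ coordinatizes a chain then $h\mapsto\Theta_h$ is an isomorphism onto $\cB$, and
$\Delta h$ is the only element of $H\ot H$ that satisfies the above rule for
$\Theta_h(xy)$. Quantum groups that coordinatize equivalent chains are isomorphic.
\end{lemma}

\begin{proof}
The elements of $\cN$ being invariant, $\Theta_h\in\cB$. The first claim follows from
$\dim\cB\leq d$. Let $\Theta_j$ be a basis of $\cB$ and let
$\sum_{j,k}c_{jk}\Theta_j(x)\Theta_k(y)=0$ for all $x,y$, with $c_{jk}\in\C$. By
Lemma~\ref{L:sub}\emph{(iv)}, $\sum_jc_{jk}\Theta_j=0$ for each $k$, whence $c_{jk}=0$.
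This proves the second claim. Thus, the inclusion $\cN\subseteq\cM$ determines the
bialgebra $H$, and with it the antipode. The rule for $\Theta_h(y)^*$ then determines the
involution.
\end{proof}

Let a chain have the period $2m$, $m\geq1$, and let $W=T[1,2m]$. On identifying each leg
$2i+1$ with the leg $2i$, this is a unitary of $M_0M_2\cdots M_{2m}$. Splitting off the
first $m$ legs, $\cM$ is written as $D\ot\cM$ where $D$ is the algebra of
$d^m\times d^m$ matrices. By periodicity, $T[1,2m+2k]=(W\ot1)(1\ot T[1,2k])$. Hence, the
isomorphism
\[
   \gamma\colon D\ot\cM\to\cM\,,\qquad\gamma(y)=WyW^*\,,
\]
maps $D\ot\cN$ onto $\cN$. For $\Theta\in\cB$, the mapping $\gamma^{-1}\Theta\gamma$
is then a bimodule mapping over $D\ot\cN$. It has the form $\id\ot\,\alpha(\Theta)$ with
a unique $\alpha(\Theta)\in\cB$. The automorphism $\alpha$ of the algebra $\cB$ is called
the \emph{monodromy} over the period $2m$. The monodromy over the period $2km$ is
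$\alpha^k$.

\begin{lemma}\label{L:close}
If $\dim\cB=d$ and the monodromy over the period $2m$ is the identity then the closure on
$\Z_{2n}$ represents $w_n$ for every multiple $n\geq3$ of $m$.
\end{lemma}

\begin{proof}
A bilinear form $f$ on $M_0$ extends to $D\ot M_0$ by
$\hat f(c\ot x,c'\ot y)=\tau(cc')f(x,y)$. Let $\cT$ be the linear operator on these forms
given by
\[
   (\cT f)(x,y)=\hat f(W^*xW,W^*yW)\,,\qquad x,y\in M_0\,.
\]
When $m$ is replaced by $n=km$, the same formula gives $\cT^k$. For $\Theta\in\cB$ let
$f_\Theta(x,y)=\tau(\Theta(x)y)$, $x,y\in M_0$. Since $\alpha(\Theta)=\Theta$,
\[
   \tau(\Theta(x)y)=\hat f_\Theta(W^*xW,W^*yW)\,,\qquad x,y\in M_0M_2\cdots M_{2m}\,,
\]
and this holds also with $km$ in the role of $m$. Hence, $\cT f_\Theta=f_\Theta$. Moreover,
if $f_\Theta=0$ then $\Theta$ vanishes on the local elements, and $\Theta=0$ by
Lemma~\ref{L:sub}\emph{(ii)}. Therefore, $1$ is an eigenvalue of $\cT$ of multiplicity at
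least $d$.

Let $W_{lr}$ be the block of $T[1,2n]$ in which the first leg is fixed to $l$ and the
last one to $r$. Then $T[1,2n]^*u_{ab}T[1,2n]=\sum_{r,s}W_{ar}^*W_{bs}\ot u_{rs}$ and
$\sum_aW_{aa}=d^{1/2}U$. It follows that
\[
   \tr\cT^k=\sum_{a,b,a',b'}\tau\big(W_{aa}^*W_{bb}W_{a'a'}^*W_{b'b'}\big)
   =d^{2-n}\tr\big[(U^*U)^2\big]\leq d^{2-n}\tr U^*U=d\,,
\]
using that $U$ is a contraction. Let $\mu_j$ be the eigenvalues of $\cT$ that remain
after removing $d$ ones. Then $\sum_j\mu_j^k\leq0$ whenever $km\geq3$. By simultaneous
approximation of the arguments, there are arbitrarily large $k$ for which every nonzero
$\mu_j^k$ has positive real part. Hence, all $\mu_j$ vanish and the above inequality is
tight. Thus, $U$ is a partial isometry, and Lemma~\ref{L:cut} applies.
\end{proof}

\begin{theorem}\label{T:main}
A periodic chain is coordinatized by a finite quantum group if and only if, for some
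period $2n$ with $n\geq5$, its closure represents $w_n$.
\end{theorem}

\begin{proof}
Let the closure represent $w_n$, $n\geq5$. Let $\cM_{\geq i}$ be the factor generated by
$M_i,M_{i+2},\dots$, and let $\cN_0=\cN\cap\cM_{\geq2}$. The first aim is the inclusion
\begin{equation}\label{E:far}
   \Ex(\cM_{\geq4})\subseteq\cN_0\,.
\end{equation}
Let $i\geq4$ be even and $y\in M_iM_{i+2}$. By Lemma~\ref{L:sub}\emph{(i)},
$\Ex(y)=\lambda(\phi(y))$. Lemma~\ref{L:local} applies with $k=2$ and shows that
$\lambda(\phi(y))=\phi'(\phi(y))$, which acts on the legs $i-2,\dots,i+4$. Thus,
$\Ex(M_iM_{i+2})\subseteq\cN_0$. Now, Lemma~\ref{L:sub}\emph{(ii)} with the matrix units
of $M_{i+2}$ gives
\[
   M_iM_{i+2}\subseteq M_{i+2}\,\cN_0\,,
\]
products of subspaces being understood as linear spans. By induction,
$M_4M_6\cdots M_i$ is contained in $M_i\,\cN_0$. Hence, $\Ex$ maps it into
$\Ex(M_i)\,\cN_0\subseteq\cN_0$. This implies \eqref{E:far} because $\Ex$ is normal.

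By Lemma~\ref{L:sub}\emph{(ii)}, $\cL=\cM e_\cN\cM=\cM e_\cN M_0\,\cN$. Hence, as a
bimodule with $\cM_{\geq4}$ acting on the left and $\cN$ on the right, $L^2(\cL,\Tr)$ is
generated by the vectors $c\,e_\cN v$ where $c\in M_0M_2$ and $v\in M_0$ is unitary. For
$a\in\cM_{\geq4}$ and $b\in\cN$,
\[
   \langle e_\cN v\,,\,a\,e_\cN v\,b\rangle
   =\Tr\big(v^*\Ex(a)\,e_\cN vb\big)=\tau\big(v^*\Ex(a)\,vb\big)
   =\tau(\Ex(a)b)=\tau(ab)
\]
since $v$ commutes with $\Ex(a)$ by \eqref{E:far}. Therefore, the bimodule generated by
$e_\cN v$ is isomorphic to the one generated by $1$ in $L^2(\cM)$. The left
multiplication by $c$ is a bimodule mapping. It follows that $L^2(\cL)$ is spanned by
bimodules that embed into $L^2(\cM)$.

For any $\cM$--$\cN$ bimodule $\mathcal X$, the factorization
$\cM=M_0M_2\ot\cM_{\geq4}$ implies
\[
   \mathrm{End}_{\cM_{\geq4},\,\cN}(\mathcal X)
   =M_0M_2\ot\mathrm{End}_{\cM,\,\cN}(\mathcal X)\,.
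\]
For $\mathcal X=L^2(\cM)$ the last algebra is $\C$, by Lemma~\ref{L:sub}\emph{(iii)}. Thus,
$L^2(\cM)$ is a multiple of a single irreducible $\cM_{\geq4}$--$\cN$ bimodule. By the
previous paragraph, so is $L^2(\cL)$. The same formula then shows that
$\mathrm{End}_{\cM,\cN}(L^2(\cL))$ is a factor. The modular conjugation of $L^2(\cL)$ maps
this algebra onto $\cN'\cap\cK$. By (F1) and Lemma~\ref{L:sub}, a quantum group
coordinatizes the chain.

Conversely, let $H$ coordinatize a chain with the period $2m$, and let $H$ be identified
with $\cB$. The unital embedding $\iota(y)=\gamma(1\ot y)$ of $\cM$ into itself satisfies
$\Theta_h\iota=\iota\,\Theta_{\alpha(h)}$. Applying this to a product,
\[
   \Theta_{\alpha(h)}(xy)=\Theta_{\alpha(h_{(1)})}(x)\,\Theta_{\alpha(h_{(2)})}(y)\,.
\]
By Lemma~\ref{L:unique}, $\Delta\alpha=(\alpha\ot\alpha)\Delta$. Thus, $\alpha$ is an
automorphism of the Hopf algebra $H$, and $\alpha^k=\id$ for some $k\geq1$ by (F2).
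Lemma~\ref{L:close} with the period $2km$ completes the proof.
\end{proof}

\begin{theorem}\label{T:all}
Each finite quantum group of dimension $d\geq2$ coordinatizes a chain with the period two
whose closures represent $w_n$ for all $n\geq3$.
\end{theorem}

\begin{proof}
The Haar state $\chi$ of $H$ is the normalized trace of the regular representation, and
satisfies $(\id\ot\chi)\Delta h=\chi(h)1$, see \cite{KP}. Let $H$ be identified with
$\C^d$ through a basis $a_1,\dots,a_d$ that is orthonormal for
$\langle a,b\rangle=\chi(a^*b)$. The matrices $A_\od^p$ at the odd sites and $A_\ev^q$ at the
even sites are defined by
\[
   A_\od^p\,\xi=d^{-1/2}\,\xi a_p\qquad\text{and}\qquad
   \sum_qA_\ev^q\,\xi\ot a_q=\Delta\xi\,,\qquad\xi\in H\,.
\]
A change of the basis acts by unitaries on the legs, so it does not affect (C1), (C2) or
the mappings $\cC_\od$, $\cC_\ev$. For either family there is a decomposition of $H$ into
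blocks $\C^m\ot\C^m$ and a basis such that the family consists of the operators
$m^{-1/2}\,1\ot u_{ab}$ on the blocks. For $A_\od$ the normalized matrix units of the
algebra $H$ serve. For $A_\ev$ the normalized matrix coefficients of the irreducible
unitary corepresentations serve, by the orthogonality relations. Hence, (C1) holds.
Moreover, $\cC_\od$ and $\cC_\ev$ are the trace preserving conditional expectations onto
the commutants of the two families, and are selfadjoint. The range of $\cC_\od$ consists of
the left multiplications.

Selfadjointness gives $\cC_\ev(X)=\Delta^*(X\ot1)\Delta$. If $X$ is the left
multiplication by $a$ then
\[
   \langle\eta,\cC_\ev(X)\xi\rangle=(\chi\ot\chi)\big((a\ot1)\Delta(\xi\eta^*)\big)
   =\chi(a)\langle\eta,\xi\rangle\,,
\]
and the right multiplications are treated alike. Thus, $\cC_\ev(X)=\tau(X)1$ in both
cases. Therefore, $\cC_\ev\cC_\od$ and its adjoint $\cC_\od\cC_\ev$ equal
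$X\mapsto\tau(X)1$, which is the first part of (C2). The second part requires
$\cC_\ev(A_\od^{p'*}A_\od^p)=\delta_{pp'}/d$ for odd $i$, and
$\cC_\ev(A_\od^pA_\od^{p'*})=\delta_{pp'}/d$ for even $i$. Both hold because the arguments
are right multiplications. Hence, the matrices form a chain. Its unitary $W=T[1,2]$ sends
$a\ot\xi$ to $\Delta(\xi)(a\ot1)$.

Let $\pi_k(h)$ be the left multiplication by the iterated coproduct of $h$ on
$H^{\ot k}$, and
\[
   \Theta_h(y)=\pi_k(h_{(1)})\,y\,\pi_k(\kappa(h_{(2)}))\,,\qquad
   y\in M_0M_2\cdots M_{2k-2}\,.
\]
This is the adjoint action. By the antipode axiom it does not depend on $k$. Since
$\pi_{k+1}(h)(W\ot1)=(W\ot1)(1\ot\pi_k(h))$, the equality
$\Theta_h\gamma=\gamma(\id\ot\Theta_h)$ holds on the local elements. Iterating it,
$\lambda(x)$ is invariant for local $x$. By Lemma~\ref{L:sub}\emph{(i),(ii)},
$\Theta_h(y)=\sum_{a,b}\Theta_h(u_{ab})\Ex(u_{ba}y)$ for local $y$. This formula extends
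$\Theta_h$ to a normal mapping of $\cM$. By continuity, the extensions form an action,
belong to $\cB$ and are fixed by the monodromy.

If $\Theta_h$ vanishes on $M_0$, the algebra of all operators on $H$, then
$h_{(1)}\ot\kappa(h_{(2)})=0$, and applying $\id\ot\varepsilon$ gives $h=0$. Thus, the
action is injective, and exhausts $\cB$ by Lemma~\ref{L:sub}\emph{(iv)}. In particular,
$\Ex=\Theta_g$ for some $g\in H$, and $\varepsilon(g)=1$ since $\Ex(1)=1$. Every invariant
$y$ then satisfies $y=\Ex(y)\in\cN$. Hence, $H$ coordinatizes the chain, and
Lemma~\ref{L:close} applies with $m=1$.
\end{proof}

\begin{corollary}\label{C:class}
For $n\geq5$ and $d\geq2$, coordinatization is a bijection between the equivalence
classes of states with the entropy function $(\ln d)\,w_n$ and the isomorphism classes of
finite quantum groups of dimension $d$.
\end{corollary}

\begin{proof}
A quantum group is assigned to each such state by Theorems~\ref{T:chain}
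and~\ref{T:main}. It depends only on the equivalence class by Lemma~\ref{L:unique}. The
assignment is surjective by Theorem~\ref{T:all}. It is injective by (F3) and
Lemma~\ref{L:sub}\emph{(iii)}, since a conjugating automorphism maps invariants onto
invariants.
\end{proof}

When $H$ is the algebra of a group $G$, the closure from Theorem~\ref{T:all} is
\begin{equation}\label{E:group}
   d^{-n/2}\sum_{g_1,\dots,g_n\in G}
   |\,g_1^{-1}g_n\,,\,g_1\,,\,g_2^{-1}g_1\,,\,g_2\,,\,\dots\,,\,
   g_n^{-1}g_{n-1}\,,\,g_n\rangle\,,
\end{equation}
the superposition over the classical representation of the wheel by $G$. Let $n\geq5$. A
quantum group of prime dimension is the algebra of a cyclic group \cite{Kac}. For prime
$d$, all states in Corollary~\ref{C:class} are therefore equivalent to \eqref{E:group}
with $G=\Z_d$. For $d=8$, the quantum group of Kac and Paljutkin \cite{KP} gives a
representation that is equivalent to no state \eqref{E:group}.

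The invariants can be recognized in the state on $2n$ sites itself. In the following
assertion, sites are numbered by integers not smaller than four, as periodicity allows.

\begin{corollary}\label{C:finite}
Let a state represent $w_n$, $n\geq5$. An operator on at most $n-3$ consecutive even sites
commutes with $\rho_E$ if and only if it is invariant under the quantum group of the
state.
\end{corollary}

\begin{proof}
Let $y,x,z$ be as in Lemma~\ref{L:local}, so that $z=\lambda(x)=\Ex(y)$, and let
$Q=UU^*=d^{n-1}\rho_E$. By Lemma~\ref{L:cut}, $z$ commutes with $Q$ and
$QyQ=UxU^*=zQ$. If $y$ is invariant then $y=z$, which commutes with $Q$. Conversely, if $y$
commutes with $Q$ then $(y-z)Q=0$. Some even site $i$ is not among those of $z$. The
partial trace of $Q$ over it is the identity because $w_n(E\sm i)=n-1$. Hence, $y=z$.
\end{proof}

%6666666666666666666666666666666666666666666666666666666666666666666666666666666
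\section{Discussion}\label{S:disc}

The analogy between quantoids and matroids was supported in \cite{M.pq} by ideal secret
sharing and by expansions. The classical model for the present results is
\cite{M.part}, where distributions representing the matroid of $K_4$ are shown to come
from groups. On the quantum side, the cluster states of four qubits were characterized by
their entropies in \cite{GW}. A derivation of a quantum group from an entropy function,
as in Theorem~\ref{T:main} and Corollary~\ref{C:class}, does not seem to have appeared
before.

The passage from a group or a quantum group to a state is known. The states
\eqref{E:group} are the generalized cluster states of Brell \cite{Brell}. Up to
conventions, the closures in Theorem~\ref{T:all} are the Hopf cluster states of Jia
\cite{Jia}, which are related to the tensor networks of \cite{BMCA}. The matrix $U$ is
akin to the Kramers--Wannier operators built from Hopf algebras in \cite{LCT}. In these
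works the Hopf algebra is given in advance. The unitary $W$ in Theorem~\ref{T:all} is a
standard multiplicative unitary up to conventions, and the identification of the range of
$\lambda$ with an algebra of invariants is in substance due to Cuntz \cite{Cuntz} and
Longo \cite{Longo}. A proof was included because the monodromy is needed as well.

Several techniques are borrowed. Matrix product states go back to \cite{FNW}. The structure
theorem of \cite{HJPW} was used to split states into bipartite pieces in \cite{Zou}.
Subfactors defined by products of unitaries along a half-line are familiar from the
vertex and spin models \cite{JS}. The expansion in Lemma~\ref{L:sub}\emph{(ii)} is one in a
Pimsner--Popa basis \cite{PP}. Lemma~\ref{L:close} adapts the idea of Ocneanu's
compactness argument, see \cite{JS}, by which relative commutants are read from fixed
points of a finite transfer matrix.

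No classification up to unitaries on single sites is claimed, and the representations do
have continuous parameters. For example, the terms of \eqref{E:group} can be multiplied by
arbitrary phases depending on $(g_{j-1},g_j)$. The entropies do not change, because two of
the sites $2j-2,2j-1,2j$ lie on one side of any bipartition and determine the phase.

The cases $n=3,4$ are not settled here. For $n=4$, Theorem~\ref{T:chain} is available, but
Lemma~\ref{L:local} covers only operators on a single site, while the proof of
\eqref{E:far} uses two. For $n=3$, the phases in \eqref{E:group} may depend on the whole
triple $(g_1,g_2,g_3)$, since one side of each bipartition of $K_4$ contains a spanning
tree.

\begin{thebibliography}{99}

\bibitem{Brell} C.G.~Brell, Generalized cluster states based on finite groups.
\emph{New J. Phys.} \textbf{17} (2015) 023029.

\bibitem{BMCA} O.~Buerschaper, J.M.~Mombelli, M.~Christandl and M.~Aguado, A hierarchy of
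topological tensor network states. \emph{J. Math. Phys.} \textbf{54} (2013) 012201.

\bibitem{Cuntz} J.~Cuntz, Regular actions of Hopf algebras on the $C^*$-algebra generated
by a Hilbert space. In: \emph{Operator Algebras, Mathematical Physics, and Low
Dimensional Topology}, A~K~Peters, 1993, 87--100.

\bibitem{David} M.-C.~David, Paragroupe d'Adrian Ocneanu et alg\`ebre de Kac.
\emph{Pacific J. Math.} \textbf{172} (1996) 331--363.

\bibitem{FNW} M.~Fannes, B.~Nachtergaele and R.F.~Werner, Finitely correlated states on
quantum spin chains. \emph{Commun. Math. Phys.} \textbf{144} (1992) 443--490.

\bibitem{GW} G.~Gour and N.R.~Wallach, All maximally entangled four-qubit states.
\emph{J. Math. Phys.} \textbf{51} (2010) 112201.

\bibitem{HJPW} P.~Hayden, R.~Jozsa, D.~Petz and A.~Winter, Structure of states which
satisfy strong subadditivity of quantum entropy with equality.
\emph{Commun. Math. Phys.} \textbf{246} (2004) 359--374.

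\bibitem{Jia} Z.~Jia, Generalized cluster states from Hopf algebras: non-invertible
symmetry and Hopf tensor network representation. arXiv:2405.09277 (2024).

\bibitem{JS} V.~Jones and V.S.~Sunder, \emph{Introduction to Subfactors}.
Cambridge University Press, 1997.

\bibitem{Kac} G.I.~Kac, Certain arithmetic properties of ring groups.
\emph{Funct. Anal. Appl.} \textbf{6} (1972) 158--160.

\bibitem{KP} G.I.~Kac and V.G.~Paljutkin, Finite ring groups.
\emph{Trans. Moscow Math. Soc.} \textbf{15} (1966) 251--294.

\bibitem{Longo} R.~Longo, A duality for Hopf algebras and for subfactors I.
\emph{Commun. Math. Phys.} \textbf{159} (1994) 133--150.

\bibitem{LCT} D.-C.~Lu, A.~Chatterjee and N.~Tantivasadakarn, Generalized
Kramers--Wannier self-duality in Hopf--Ising models. arXiv:2602.10183 (2026).

\bibitem{MT} T.~Masuda and R.~Tomatsu, Classification of minimal actions of a compact Kac
algebra with amenable dual. \emph{Commun. Math. Phys.} \textbf{274} (2007) 487--551.

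\bibitem{M.part} F.~Mat\'u\v s, Matroid representations by partitions.
\emph{Discrete Math.} \textbf{203} (1999) 169--194.

\bibitem{M.pq} F.~Mat\'u\v s, Polymatroids and polyquantoids.
\emph{Proceedings of WUPES 2012}, Mari\'ansk\'e L\'azn\v e, 126--136.

\bibitem{PP} M.~Pimsner and S.~Popa, Entropy and index for subfactors.
\emph{Ann. Sci. \'Ecole Norm. Sup.} \textbf{19} (1986) 57--106.

\bibitem{Radford} D.E.~Radford, The group of automorphisms of a semisimple Hopf algebra
over a field of characteristic 0 is finite.
\emph{Amer. J. Math.} \textbf{112} (1990) 331--357.

\bibitem{Sz} W.~Szyma\'nski, Finite index subfactors and Hopf algebra crossed products.
\emph{Proc. Amer. Math. Soc.} \textbf{120} (1994) 519--528.

\bibitem{Zou} Y.~Zou, K.~Siva, T.~Soejima, R.S.K.~Mong and M.P.~Zaletel, Universal
tripartite entanglement in one-dimensional many-body systems.
\emph{Phys. Rev. Lett.} \textbf{126} (2021) 120501.

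\end{thebibliography}
\end{document}
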